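\documentclass[a4paper,10pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}

\begin{document}

\title{Spurious Normality of the Estimated Error Density\\ in a Semiparametric Transformation Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the model $\Lambda_{\theta_o}(Y)=m(X)+\eps$, the density of $\eps$ can be estimated from residuals based on a kernel profile likelihood estimator of $\theta_o$. No distributional shape is built into this procedure. We ask what it returns when $m$ is nearly constant, and show that it transforms the data towards normality: the profile likelihood contains a hidden penalty, proportional to the standardized Fisher information of the transformed response. We find the limit of the density estimator as a function of the signal strength, and its asymptotic distribution when $m$ is constant. The effect persists where the true density can still be estimated. For Lipschitz functions of one covariate it occurs at amplitudes up to $n^{-1/3}$, whereas a jackknifed criterion is consistent down to $n^{-2/5}$, which is optimal.
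\end{abstract}

\section{Introduction}

Suppose that we observe an i.i.d.\ sample $(X_1,Y_1),\ldots,(X_n,Y_n)$ from the model
\begin{equation}\label{model}
\Lambda_{\theta_o}(Y)=m(X)+\eps ,
\end{equation}
in which $X$ is $d$-dimensional, the error $\eps$ is centered and independent of $X$, and $\{\Lambda_\theta:\theta\in\Theta\}$ is a given family of increasing functions. The parameter $\theta_o$, the function $m$ and the error density $f_\eps$ are unknown. Samb, Heuchenne and Van Keilegom (2011) estimate $f_\eps$ by smoothing residuals, which they compute from the profile likelihood (PL) estimator of Linton, Sperlich and Van Keilegom (2008) and a Nadaraya--Watson fit. They prove that this is asymptotically as good as smoothing the true errors, and suggest using the estimator to check whether the transformation has produced normality.

Their theory requires $m$ to be fixed and nonconstant. If $m$ is constant, then (\ref{model}) holds for every $\theta$ and the population likelihood is flat. In this paper we ask which density the procedure reports when $m$ is constant or nearly so. Since the PL method treats $f_\eps$ nonparametrically, one might expect an erratic answer with no preferred shape. In fact the answer is deterministic in the limit. Let $S(\theta)$ be the variance of $\Lambda_\theta(Y)$ times its Fisher information for location, computed at constant $m$. We have $S\ge1$, with equality only for normal laws. We show that, for a wide range of bandwidths, the PL estimator asymptotically minimizes
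\[
S(\theta)+\lambda Q(\theta),\qquad \lambda\ \propto\ \lim nh^d\,\Var\{m(X)\},
\]
where $h$ is the regression bandwidth and $Q\ge0$ vanishes at $\theta_o$. For $\lambda=0$ the reported density is the most nearly normal one that the family can produce. It can be exactly normal while the true errors are strongly skewed. This happens even when the data determine $f_\eps$: we remove the penalty by a jackknife and obtain an estimator that is consistent down to the boundary at which a signal can be detected.

Transformation to normality is an explicit aim of the Gaussian likelihood of Box and Cox (1964), and Hernandez and Johnson (1980) showed that this likelihood minimizes a Kullback--Leibler distance to the normal family. The PL method makes no Gaussian assumption. It has been used to estimate the error distribution by Heuchenne, Samb and Van Keilegom (2015), and extended to heteroscedastic models by Neumeyer, Noh and Van Keilegom (2016). Colling and Van Keilegom (2020) proposed a least squares alternative. All these papers work in a fixed, identified model. We know of no earlier analysis of the PL estimator under a weak signal.

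The closest phenomena have been found in other models. Han and Phillips (2006) showed that, with many weak moment conditions, the limit of a GMM estimator is determined jointly by the means and the variances of the moments. Mammen (1996) showed that, in linear models of large dimension, residuals are biased towards the error law assumed in the fit. In our problem no law is assumed, and the residual density is consistently estimated at every fixed $\theta$. The distortion comes entirely from the choice of $\theta$. Fan, Zhang and Zhang (2001) studied terms of order $1/h$ in likelihood ratios based on smoothers, and Hall and Morton (1993) studied kernel entropy estimators for observed data. Our correction borrows the idea of jackknifing a profile likelihood from Dhaene and Jochmans (2015), and that of jackknifing over bandwidths from the kernel literature (see Cattaneo, Crump and Jansson, 2013). The lower bound uses the mixtures of Ingster (1993).

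Section 2 defines the estimators and lists the assumptions. The results are stated in Section 3 and worked out for the Manly and Box--Cox families in Section 4. Section 5 concludes, and Section 6 contains the proofs.

\section{Definitions and assumptions}

\subsection{Construction of the estimators}

Let $W$ be the Nadaraya--Watson matrix and $\wh\eps_i(\theta)$ the residuals:
\[
W_{ij}=\frac{K_1((X_j-X_i)/h)}{\sum_lK_1((X_l-X_i)/h)},\qquad
\wh\eps_i(\theta)=\Lambda_\theta(Y_i)-\sum_jW_{ij}\Lambda_\theta(Y_j).
\]
The PL estimator $\wh\theta$ is any maximizer over $\Theta$ of
\begin{equation}\label{PL}
L_n(\theta)=\sum_{i=1}^n\Big[\log_n\Big\{\frac1{ng}\sum_{j=1}^nK_2\Big(\frac{\wh\eps_j(\theta)-\wh\eps_i(\theta)}g\Big)\Big\}+\log\Lambda_\theta'(Y_i)\Big].
\end{equation}
A kernel of higher order can give a negative density estimate, so a convention is needed for the logarithm. We put $\log_nx=\log\tau_n+\Psi(x/\tau_n)$, where $\tau_n=K_2(0)/(ng)$ and $\Psi$ is a fixed nondecreasing $C^\infty$ function, equal to $\log$ on $[1,\infty)$ and constant on $(-\infty,0]$. If $K_2\ge0$, every argument in (\ref{PL}) is at least $\tau_n$, and $\log_n$ is the ordinary logarithm. No covariates are trimmed. The error density estimator is
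\[
\wh f_{\wh\eps}(t)=\wh f(\wh\theta,t),\qquad\text{where}\quad
\wh f(\theta,t)=\frac1{nb}\sum_{i=1}^nK_3\Big(\frac{\wh\eps_i(\theta)-t}b\Big).
\]

Next, let $D_n=\sum_{i,j}W_{ij}^2$, and let $L_n^\circ$ and $D_n^\circ$ be computed with $h/2$ in place of $h$. Our corrected estimators are a maximizer $\widetilde\theta$ of
\begin{equation}\label{JK}
\widetilde L_n(\theta)=\frac{D_n^\circ L_n(\theta)-D_nL_n^\circ(\theta)}{D_n^\circ-D_n}
\end{equation}
and $\widetilde f(t)=\wh f(\widetilde\theta,t)$.

\subsection{Notations}

We keep $\theta_o$ and $f_\eps$ fixed, and let the regression function depend on $n$:
\[
m=\mu+s_n,\qquad \|s_n\|_\infty\le\delta_n .
\]
Here $\mu$ is a constant, and $s_n$ takes values in a fixed compact interval $\mathcal S$ that contains $0$ and has a positive right endpoint. For $s\in\mathcal S$, let $Y^s=\Lambda_{\theta_o}^{-1}(\mu+s+\eps)$ and let $p_\theta(s,\cdot)$ be the density of $\Lambda_\theta(Y^s)$.

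Put $e_\theta=\Lambda_\theta(Y^0)-\E\Lambda_\theta(Y^0)$ and denote its density by $f_\theta$, so that $f_{\theta_o}=f_\eps$. With $\rho_\theta=-(f_\theta'/f_\theta)(e_\theta)$, define
\[
\sigma_\theta^2=\E e_\theta^2,\qquad J_\theta=\E\rho_\theta^2,\qquad a_\theta=\E(e_\theta\rho_{\theta_o}),\qquad c_\theta=\E(\rho_\theta\rho_{\theta_o}),
\]
\[
S(\theta)=\sigma_\theta^2J_\theta,\qquad
Q(\theta)=\E(\rho_{\theta_o}-a_\theta\rho_\theta)^2=J_{\theta_o}-2a_\theta c_\theta+a_\theta^2J_\theta .
\]
Since $\E(e_\theta\rho_\theta)=1$, we have $S(\theta)-1=\E(\sigma_\theta\rho_\theta-e_\theta/\sigma_\theta)^2$. This is the Fisher information distance from $f_\theta$ to the normal family. The function $Q$ measures identification. Indeed, as a function of $Y^0$, the score $\rho_\theta$ equals $-(f_{Y^0}/\Lambda_\theta')'/f_{Y^0}$, so $Q(\theta)=0$ forces $\Lambda_\theta'(Y^0)=a_\theta\Lambda'_{\theta_o}(Y^0)$ almost surely.

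Dots denote derivatives in $\theta$, and $\partial^\nu$ is the partial derivative in $\theta$ with multi-index $\nu$. We write $x_n\ll y_n$ if $x_n=O(n^{-c}y_n)$ for some $c>0$. Let
\[
N=h^{-d},\qquad \kappa=\int K_1^2,\qquad u_n=(N/n)^{1/2}+\delta_n .
\]
Finally, $\Pi$ is the centering matrix on $\R^n$, the vector $v=\Pi(s_n(X_i))_{i\le n}$ is the centered signal, and $w=\Pi Wv$ is its smoothed version.

\subsection{Technical assumptions}

\noindent{\bf(A1)} $K_1(x)=\prod_{j\le d}K_0(x_j)$, where $K_0$ is symmetric, Lipschitz and supported in $[-1,1]$, with $\int K_0=1$ and $\int_{-a}^1K_0>0$ for all $a\in[0,1]$. The kernels $K_2$ and $K_3$ are symmetric, $C^\infty$, supported in $[-1,1]$ and of orders $q_2,q_3\ge2$, and $K_2(0)>0$.

\medskip\noindent{\bf(A2)} $u_n\ll g$ and $g^{-1}+ng^{2q_2}\ll N$. The same holds with $(b,q_3)$ in place of $(g,q_2)$.

\medskip\noindent{\bf(A3)} $X$ has a continuous positive density $f_X$ on $\mathcal X=[0,1]^d$.

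\medskip\noindent{\bf(A4)} $\Theta$ is a compact box with nonempty interior. The $\Lambda_\theta$ are defined on an open interval $\mathcal D$ and vanish at a common point. The derivative $\Lambda_\theta'(y)$ is positive, and all $\partial^\nu\Lambda_\theta'(y)$ exist and are jointly continuous. The variables $Y^s$ are well defined. For some monotone function $H$ and all $\nu$ and $r>0$,
\[
|\partial^\nu\Lambda_\theta'(y)|\le C_\nu(1+|H(y)|)^{C_\nu}\Lambda_\theta'(y),\qquad \sup_{s\in\mathcal S}\E|H(Y^s)|^r<\infty .
\]

\noindent{\bf(A5)} $p_\theta(s,z)$ is $C^\infty$ on $\Theta\times\mathcal S\times\R$, and is at most $C_r(1+|z|)^{-r}$ for every $r$. For every $\eta\in(0,1)$, each of its partial derivatives is bounded in absolute value by a constant multiple of $p_\theta(s,z)^{1-\eta}$.

\medskip\noindent{\bf(A6)} $g^{-1}+ng^{2q_2}+N^{3/2}n^{-1/2}+N^2(ng^2)^{-1}\ll N^{1/2}$.

\medskip
Assumption (A2) implies $g\ll1$ and $1\ll N\ll n$. It says that the signal is weak and that the regression fit uses more degrees of freedom than the density fit. Provided $\delta_n\ll g$, it holds for $d=1$ with fourth order kernels, $h=n^{-1/5}$ and $g=b=n^{-1/7}$. It also holds for $2\le d\le5$ with second order kernels and the usual rates $h=n^{-1/(d+4)}$, $g=b=n^{-1/5}$. Assumption (A6) is used only for the finer results. For $d=1$ and fourth order kernels, $h=n^{-0.28}$ and $g=b=n^{-0.13}$ satisfy (A2) and (A6). Both univariate choices meet the bandwidth conditions of Samb, Heuchenne and Van Keilegom (2011). Assumptions (A4) and (A5) are verified in an example in Section 4.

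\section{Asymptotic results}

We begin with an expansion of the criterion. Put
\[
r_n=g^{-1}+ng^{2q_2}+nu_n^3+nu_n^4g^{-2}.
\]
Then $r_n\ll N+n\delta_n^2$ under (A2), and $r_n\ll N^{1/2}+n\delta_n^2$ if (A6) holds too.

\begin{thm}\label{T1}
Assume {\rm(A1)--(A5)}. Then $D_n/N\to\kappa$ in probability, and
\begin{equation}\label{expansion}
L_n(\theta)=C_n-\tfrac12D_nS(\theta)+a_\theta c_\theta\,v^\top w-\tfrac12a_\theta^2J_\theta\|w\|^2+G_n(\theta)+R_n(\theta),
\end{equation}
where $C_n$ does not depend on $\theta$, $G_n$ is the centered process defined in {\rm(\ref{G})}, and for every $\eta>0$,
\[
\|G_n\|_{C^2(\Theta)}=O_\PP\big(N^{1/2}+\|w\|+\|W^\top v\|\big),\qquad \|R_n\|_{C^2(\Theta)}=O_\PP(n^\eta r_n).
\]
\end{thm}

The penalty $\frac12D_nS(\theta)$ has a simple interpretation. Apart from the Jacobian, $-L_n/n$ estimates the entropy of the residuals. The $i$th residual is $(1-W_{ii})\Lambda_\theta(Y_i)$ plus independent noise of variance about $\sigma_\theta^2\sum_jW_{ij}^2$. The factor $1-W_{ii}$ changes the entropy by an amount free of $\theta$. By de Bruijn's identity (Stam, 1959), the noise raises it by about $J_\theta/2$ times that variance, and this cost is smallest for a normal law.

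The next result is our main one. Let $\Theta_\lambda$ be the set of minimizers of $S+\lambda Q$ for $0\le\lambda<\infty$, and let $\Theta_\infty=\{Q=0\}$.

\begin{thm}\label{T2}
Assume {\rm(A1)--(A5)}. Let $s_n=\delta_nm_0$, where $m_0$ is continuous and nonconstant with $|m_0|\le1$, and suppose that
\[
\kappa^{-1}nh^d\,\Var\{m(X)\}\to\lambda\in[0,\infty].
\]
\begin{enumerate}
\item[\rm(i)] In probability, $\mathrm{dist}(\wh\theta,\Theta_\lambda)\to0$ and $\inf_{\theta\in\Theta_\lambda}\|\wh f_{\wh\eps}-f_\theta\|_\infty\to0$.
\item[\rm(ii)] If $\Lambda_\theta(Y^0)$ is normal for some $\theta\in\Theta$, then every $f_\theta$ with $\theta\in\Theta_0$ is normal. In general, for $\lambda_1<\lambda_2<\infty$ and $\theta_j\in\Theta_{\lambda_j}$, we have $S(\theta_1)\le S(\theta_2)\le S(\theta_o)$.
\item[\rm(iii)] Suppose that $\theta_o$ is an interior point, $\dot S(\theta_o)\ne0$ and $\Theta_\infty=\{\theta_o\}$. Then $S<S(\theta_o)$ on $\Theta_\lambda$ for every finite $\lambda$, and $\|\wh f_{\wh\eps}-f_\eps\|_\infty\to0$ in probability if and only if $\lambda=\infty$.
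\end{enumerate}
\end{thm}

As $S$ is invariant under changes of location and scale, the error in (iii) is one of shape, and it is always in the direction of normality.

When $m$ is constant, $\theta_o$ is not identified, and yet $\wh\theta$ is asymptotically normal. Let $(e_\theta^\dagger,\rho_\theta^\dagger)$ be computed from an independent copy of $Y^0$.

\begin{thm}\label{T3}
Assume {\rm(A1)--(A6)} and $n\delta_n^2=o(N^{1/2})$. Suppose that $S$ has a unique minimizer $\theta_*$, which is interior and has a nonsingular Hessian $\ddot S_*$. Then
\[
h^{-d/2}(\wh\theta-\theta_*)\stackrel d\to\mathcal N(0,\Sigma),\qquad
\sup_t\big|\wh f_{\wh\eps}(t)-f_{\theta_*}(t)-\dot f_{\theta_*}(t)^\top(\wh\theta-\theta_*)\big|=o_\PP(h^{d/2}).
\]
Here $\Sigma=2\kappa^{-2}\ddot S_*^{-1}\Gamma\ddot S_*^{-1}$, with
\[
\Gamma=\int\E\big[\{K_1(x)A_1-(K_1*K_1)(x)A_2\}^{\otimes2}\big]dx ,
\]
where $A_1$ and $A_2$ are the gradients at $\theta_*$ of $\rho_\theta e_\theta^\dagger+\rho_\theta^\dagger e_\theta$ and of $J_\theta e_\theta e_\theta^\dagger$.
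\end{thm}

By (A2), the rate $h^{d/2}$ is slower than $(nb)^{-1/2}$. So even when $f_{\theta_*}$ happens to equal $f_\eps$, the equivalence with the estimator based on the true errors is in general lost.

Finally, we determine how much of the inconsistency can be avoided. Fix $\alpha\ge d$ and a sufficiently small $c_0>0$, depending on $f_X$. For $\delta_n>0$, let
\[
\mathcal M_n=\big\{\mu+s:\ 0\le s\le\delta_n,\ \|s\|_{C^\alpha}\le1,\ \Var\{s(X)\}\ge c_0\delta_n^2\big\},
\]
where $C^\alpha$ is the H\"older space with $\lceil\alpha\rceil-1$ derivatives. If $\alpha>1$, we take $K_0\ge0$ and let $W$ be the local polynomial smoother of degree $\lceil\alpha\rceil-1$. For $\alpha=d=1$ nothing is changed. We call a density estimator \emph{consistent on $\mathcal M_n$} if its uniform distance to $f_\eps$ tends to zero in probability along every sequence of functions in $\mathcal M_n$.

\begin{thm}\label{T4}
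Assume {\rm(A1)--(A5)} and $\Theta_\infty=\{\theta_o\}$.
\begin{enumerate}
\item[\rm(i)] If $\delta_nn^{\alpha/(2\alpha+d)}\to\infty$ and $h=n^{-1/(2\alpha+d)}$, then $\wh f_{\wh\eps}$ is consistent on $\mathcal M_n$. If $\delta_nn^{\alpha/(2\alpha+d)}\to0$, then for every choice of bandwidths satisfying {\rm(A2)} there is a sequence in $\mathcal M_n$ along which the conclusion of Theorem \ref{T2}{\rm(i)} holds with $\lambda=0$.
\item[\rm(ii)] If $\delta_nn^{2\alpha/(4\alpha+d)}\to\infty$, $h=n^{-2/(4\alpha+d)}$ and {\rm(A6)} holds, then $\widetilde\theta\to\theta_o$ in probability along every sequence in $\mathcal M_n$, and $\widetilde f$ is consistent on $\mathcal M_n$.
\item[\rm(iii)] Let $\delta_nn^{2\alpha/(4\alpha+d)}\to0$, and let $\theta_1\in\Theta$ satisfy $\Lambda_{\theta_1}(\mathcal D)=\R$ and $f_{\theta_1}\ne f_\eps$. Any estimator that is consistent on $\mathcal M_n$ also converges to $f_\eps$ along some sequence of models {\rm(\ref{model})} whose parameter is $\theta_1$, whose regression functions lie in $\mathcal M_n$ up to additive constants, and whose error densities converge uniformly to $f_{\theta_1}$.
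\end{enumerate}
\end{thm}

For $\alpha=d=1$, part (ii) applies with $h=n^{-2/5}$, $g=b=n^{-1/7}$ and $q_2=q_3=4$. For general $\alpha\ge d$ one can take $g=b=n^{-1/(2q_2)}$ with $q_2=q_3$ large. These choices do not involve $\delta_n$.

\section{An example}

Consider the Manly (1976) family $\Lambda_\theta(y)=(e^{\theta y}-1)/\theta$, with $\Lambda_0(y)=y$ and $\Theta=[-0.5,1.5]$. Take $\theta_o\in(0,1.5)$ and $\mathcal S=[0,1]$, and let $Y^0$ have the standard normal density $\phi$. Then $\eps$ is a centered lognormal variable.

Assumption (A4) holds with $H(y)=y$. To check (A5), define $y$ and $x$ by $z=\Lambda_\theta(y)$ and $e^{\theta_oy}=e^{\theta_ox}+\theta_os$. Where these equations can be solved, we have $|y|\le|x|+1$ and
\[
p_\theta(s,z)=\phi(x)\,e^{\theta_o(y-x)-\theta y}.
\]
Elsewhere $p_\theta(s,z)=0$. Implicit differentiation bounds $|z|$, and every derivative of $x$ and $y$ in $(\theta,s,z)$, by $Ce^{C|x|}$. Also $|x|\to\infty$ at the boundary of the set where $p_\theta(s,z)>0$. The Gaussian factor now gives (A5).

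Here $\rho_\theta=(Y^0+\theta)e^{-\theta Y^0}$, so $\Theta_\infty=\{\theta_o\}$. Gaussian integration yields
\begin{align*}
S(\theta)&=(1+\theta^2)\,e^{3\theta^2}\,(e^{\theta^2}-1)/\theta^2,\\
Q(\theta)&=(1+\theta_o^2)e^{2\theta_o^2}-2(1+\theta\theta_o)e^{\theta^2+\theta_o^2}+(1+\theta^2)e^{2\theta^2+(\theta-\theta_o)^2}.
\end{align*}
For $\lambda=0$ we get $\wh\theta\to0$ and $\wh f_{\wh\eps}\to\phi$, whatever the value of $\theta_o$. For finite $\lambda$, every $\theta_\lambda\in\Theta_\lambda$ has $|\theta_\lambda|<\theta_o$. On that range $S+\lambda Q=1+\frac92\theta^2+2\lambda(\theta-\theta_o)^2+O(\theta_o^4)$, and hence
\[
\frac{\theta_\lambda}{\theta_o}\to\frac{4\lambda}{9+4\lambda}\qquad\text{as }\theta_o\to0 .
\]
In Theorem \ref{T3} we have $\theta_*=0$, $\ddot S_*=9$, $A_1=-A_2$ and $\E A_2^2=1$. Therefore
\[
\Sigma=\frac{2}{81\kappa^2}\int(K_1+K_1*K_1)^2,\qquad \dot f_0(t)=\tfrac12(t^3-3t)\phi(t).
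\]
Theorem \ref{T4}(iii) applies with $\theta_1=0$.

Replacing $Y$ by $e^Y$ turns this into the Box--Cox family. For $\theta_o=1$ the data then follow an additive model with lognormal errors, and need no transformation. Let $d=1$ and $n^{-2/5}\ll\delta_n\ll n^{-1/3}$. For any bandwidths satisfying (A2), there are Lipschitz signals of amplitude $\delta_n$ for which the PL method, in the limit, takes logarithms and reports normal errors. The jackknifed method recovers both the identity transformation and the lognormal law.

\section{Conclusions}

The kernel profile likelihood favors normal errors, although it does not assume them. This preference decides the outcome whenever the variance of the signal is small compared with that of the regression estimator. A normal-looking residual density is then no evidence that the errors are normal. One additional evaluation of the criterion removes the preference, and gives consistency at the weakest possible signal strength.

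Our results concern the density estimate itself, and we have not studied the level or power of formal normality tests. They also leave out the case where $g$ is of order $h^d$ or smaller, which includes the simulation design of Samb, Heuchenne and Van Keilegom (2011). There the density fit should contribute a second penalty, depending on the tails of $f_\theta$. It would be useful to identify it.

\section{Proofs}

We first fix some conventions. Three lemmas used below are proved at the end of the section. We write $u=u_n$ and $\delta=\delta_n$, and note that $u\ge n^{-1/2}$.

\medskip\noindent\emph{The design.} By Bernstein's inequality and a covering argument,
\[
\frac1{nh^d}\sum_j\psi\Big(\frac{X_j-x}h\Big)-f_X(x)\int_{x+hz\in\mathcal X}\psi(z)\,dz=o_\PP(1),
\]
uniformly in $x\in\mathcal X$ and over functions $\psi$ with a common compact support and Lipschitz constant. Hence, with probability tending to one, each cube of side $h$ contains at most $Cn/N$ covariates, and
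\begin{equation}\label{W}
\sum_jW_{ij}=1,\qquad|W_{ij}|\le C(N/n)\,1(|X_i-X_j|_\infty\le h).
\end{equation}
The absolute row and column sums of $W$, and so its operator norm, are then bounded. Uniformly in $j$ and in the $X_i$ at distance at least $3h$ from the boundary, we also have
\begin{equation}\label{W2}
nh^df_X(X_i)\,\big(W_{ij},\,(W^\top W)_{ij}\big)=(K_1,\,K_1*K_1)\Big(\frac{X_j-X_i}h\Big)+o_\PP(1).
\end{equation}
The other $X_i$ form a fraction $O_\PP(h)$ of the sample, and $\E\{1/f_X(X)\}=1$. It follows that $D_n/N\to\kappa$. From now on we condition on covariates with these properties.

\medskip\noindent\emph{Domination.} Following Erd\H os, Knowles and Yau (2013), we write $A\prec a$, or $A=O_\prec(a)$, if $\PP(|A|>n^\eta a)=O(n^{-B})$ for all $\eta,B>0$. The bound is required to be uniform in $\theta$, in the design and in all indices. This relation is preserved by products and by maxima over polynomially many terms. It holds if $\|A\|_{L_r}=O(n^\eta a)$ for all $r$ and $\eta$. The converse is true if, for some $C$, we have $a\ge n^{-C}$ and $\|A\|_{L_r}=O(n^C)$ for all $r$.

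For independent centered pairs $(\xi_i,\zeta_i)$ with bounded $r$th moments, $r\ge2$, Burkholder's inequality gives
\begin{equation}\label{mom}
\Big\|\sum_ia_i\xi_i\Big\|_{L_r}\le C\|a\|,\qquad
\Big\|\sum_{i\ne j}A_{ij}\xi_i\zeta_j\Big\|_{L_r}\le C\Big(\sum_{i,j}A_{ij}^2\Big)^{1/2}.
\end{equation}

\noindent\emph{Scores.} Put $s_i=s_n(X_i)$ and $\ell(s,z)=\log p_\theta(s,z)$, and let
\[
Z_i=\Lambda_\theta(Y_i),\qquad e_i=Z_i-\E Z_i,\qquad\rho_i=-\ell_z(s_i,Z_i).
\]
By (A5), $\int p_\theta^{1-\eta}dz$ is bounded, and $\ell$ and its derivatives are $O(p_\theta^{-\eta})$, for every $\eta\in(0,1)$. By (A4), $|\partial^\nu\Lambda_\theta(y)|\le C(1+|H(y)|)^C|\Lambda_\theta(y)|$. Thus $Z_i$, the values of $\ell$ and its derivatives at $(s_i,Z_i)$, and all $\theta$-derivatives of these variables have bounded moments of every order. The same bounds justify the differentiations under the integral sign below. In particular $\E\rho_i=0$ and $\E(\rho_ie_i)=1$. They also give, for every $B>0$,
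\begin{equation}\label{low}
\PP\big(\min_ip_\theta(s_i,Z_i)<n^{-B}\big)\le Cn^{1-B/2}.
\end{equation}
The identity
\[
p_\theta(s,\Lambda_\theta(y))\Lambda_\theta'(y)=f_\eps(\Lambda_{\theta_o}(y)-\mu-s)\Lambda'_{\theta_o}(y)
\]
shows that $\ell(s_i,Z_i)+\log\Lambda_\theta'(Y_i)$, $\ell_s(s_i,Z_i)=-(f_\eps'/f_\eps)(\eps_i)$ and $\ell_{ss}(s_i,Z_i)$ are free of $\theta$. It also shows that $s\mapsto\E\Lambda_\theta(Y^s)$ has derivative $a_\theta$ at $0$.

\medskip\noindent\emph{Residuals.} Define the vectors $\beta=\Pi W\E Z$, $U=We+\beta$ and $T=Z-U$. Then $T_i-\wh\eps_i(\theta)$ does not depend on $i$, and equals $\E\Lambda_\theta(Y^0)+O(\delta)$. By (\ref{W}) and (\ref{mom}),
\begin{equation}\label{U}
\sum_i\beta_i=0,\qquad\beta_i=a_\theta w_i+O(\delta^2),\qquad\partial^\nu U_i\prec u\quad\text{for all }\nu\ge0 .
\end{equation}
With $\bar s=n^{-1}\sum_is_i$, we set
\[
\wh p(t)=\frac1{ng}\sum_iK_2\Big(\frac{T_i-t}g\Big),\qquad\bar p(t)=p_\theta(\bar s,t),
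\]
\[
\omega(t)=1+ng\bar p(t),\qquad\epsilon(t)=\omega(t)^{-1/2}+u^2/g+g^{q_2}.
\]
Up to a term free of $\theta$, the criterion $L_n(\theta)$ equals $\sum_i\{\log_n\wh p(T_i)-\ell(s_i,Z_i)\}$.

\bigskip\noindent{\bf Proof of Theorem \ref{T1}.} In the first two steps $\theta$ is fixed.

\medskip\noindent\emph{Step 1: removing the density estimator.} We show that
\begin{equation}\label{step1}
\sum_i\{\log_n\wh p(T_i)-\log\bar p(T_i)\}\prec r_n .
\end{equation}
Take $\eta$ small and $B$ large. We work on the event where $\max_i|T_i|\le n^\eta$, $\max_i|U_i|\le n^\eta u$, $\min_ip_\theta(s_i,Z_i)\ge n^{-B}$, and the bounds (\ref{local}) of Lemma \ref{L3} hold with the factor $n^\eta$.

Let $\chi\ge0$ be smooth and supported in $[-1,1]$, with $\sum_{l\in\mathbb Z}\chi(\cdot-l)=1$. Put $\chi_l(z)=\chi(z/g-l)$, $\omega_l=\omega(lg)$, $\epsilon_l=\epsilon(lg)$ and $\mathcal B=\{l:\omega_l\ge n^{8\eta}\}$. By (A5) and Lemma \ref{L1}, $\#\mathcal B\le Cn^\eta/g$ and $\sum_{l\in\mathcal B}\omega_l\le Cn$.

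Let $l\in\mathcal B$, and let $M$ be as in Lemma \ref{L3}. On the support of $\chi_l$ we have $ng\bar p\asymp\omega_l$ and $g^j|\bar p^{(j)}|\le C\bar p$. So (\ref{local}) gives
\[
g^j\big|(\wh p/\bar p-1)^{(j)}\big|\le Cn^\eta\epsilon_l=o(1),\qquad0\le j\le M+2 .
\]
In particular $\wh p\ge\bar p/2\ge\tau_n$ there, and $\log(\wh p/\bar p)$ satisfies the same derivative bounds. The first bound in (\ref{local}) is uniform over test functions, so it applies to the random function $\chi_l\log(\wh p/\bar p)$. We obtain
\begin{align*}
\sum_i\chi_l(T_i)\log\frac{\wh p(T_i)}{\bar p(T_i)}
&=n\int\chi_l\,\bar p\log\frac{\wh p}{\bar p}+O(n^{2\eta}\omega_l\epsilon_l^2)\\
&=n\int\chi_l(\wh p-\bar p)+O(n^{2\eta}\omega_l\epsilon_l^2).
\end{align*}
The error terms add up to $O(n^{3\eta}r_n)$. Since $\int(\wh p-\bar p)=0$, the main terms add up to $-\sum_{l\notin\mathcal B}n\int\chi_l(\wh p-\bar p)$.

There are $O(n^\eta/g)$ indices $l\notin\mathcal B$ with $|lg|\le2n^\eta$. For each of them, (\ref{local}) shows that $n\int\chi_l|\wh p-\bar p|$ and $\sum_i\chi_l(T_i)$ are $O(n^{9\eta})$. Moreover, every summand of (\ref{step1}) is $O(\log n)$, because $\bar p(T_i)\ge n^{-B}/2$ by Lemma \ref{L1}. For $|lg|>2n^\eta$, the support of $\chi_l$ contains no $T_i$ and $\wh p$ vanishes on it, while the terms $n\int\chi_l\bar p$ add up to $O(1)$. The left side of (\ref{step1}) is therefore $O(n^{10\eta}r_n\log n)$. As $\eta$ and $B$ are arbitrary, (\ref{step1}) follows from (\ref{low}).

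\medskip\noindent\emph{Step 2: Taylor expansion.} We have $\log\bar p(T_i)=\ell(s_i-v_i,Z_i-U_i)$. By (\ref{low}) and Lemma \ref{L1}, the third derivatives of $\ell$ are $O_\prec(1)$ on the segment joining this point to $(s_i,Z_i)$. With derivatives evaluated at $(s_i,Z_i)$,
\[
\log\bar p(T_i)-\ell(s_i,Z_i)=-v_i\ell_s+\tfrac12v_i^2\ell_{ss}+\rho_iU_i+v_iU_i\ell_{sz}+\tfrac12U_i^2\ell_{zz}+O_\prec(u^3).
\]
The first two terms are free of $\theta$. The information identities give $\E\ell_{sz}=c_\theta+O(\delta)$ and $\E\ell_{zz}=-J_\theta+O(\delta)$. Apply Lemma \ref{L2} with $\Omega=n$, first to $\xi_i=(v_i/u)(\ell_{sz}-\E\ell_{sz})$ with $k=1$, and then to $\xi_i=\ell_{zz}-\E\ell_{zz}$ with $k=2$. It shows that replacing these derivatives by their means changes the sum over $i$ by $O_\prec(nu^3)$. Hence, up to a term free of $\theta$,
\[
L_n(\theta)=\rho^\top U+c_\theta v^\top U-\tfrac12J_\theta\|U\|^2+O_\prec(r_n).
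\]
By (\ref{mom}) and (\ref{U}), replacing $U$ by $We+a_\theta w$ costs $O_\prec(nu^3)$. Since $W_{ii}$ and $(W^\top W)_{ii}$ are $O(u^2)$, the diagonal terms satisfy
\[
\sum_iW_{ii}\rho_ie_i=\mathrm{tr}\,W+O_\prec(nu^3),\qquad\sum_i(W^\top W)_{ii}e_i^2=D_n\sigma_\theta^2+O_\prec(nu^3).
\]
The trace is free of $\theta$. This proves (\ref{expansion}) with $R_n(\theta)\prec r_n$ and
\begin{equation}\label{G}
G_n(\theta)=\sum_{i\ne j}\big\{W_{ij}\rho_ie_j-\tfrac12J_\theta(W^\top W)_{ij}e_ie_j\big\}+a_\theta\rho^\top w+(c_\theta v-a_\theta J_\theta w)^\top We .
\end{equation}

\noindent\emph{Step 3: uniformity in $\theta$.} We claim that $\partial^\nu R_n(\theta)\prec n$ for every $\nu\ne0$. The moment bounds above give this for all terms of $R_n$ except $\sum_i\Psi(x_i)$, where
\[
x_i=\frac{\wh p(T_i)}{\tau_n}=\frac1{K_2(0)}\sum_jK_2\Big(\frac{T_j-T_i}g\Big).
\]
Only pairs with $|T_j-T_i|\le g$ contribute to the derivatives of $x_i$. For such pairs $Z_j-Z_i\prec g$. Integrating the inequality in (A4) between $Y_i$ and $Y_j$ gives $\partial^\nu(Z_j-Z_i)\prec g$, and then $\partial^\nu(T_j-T_i)\prec g$ by (\ref{U}). The counting bound in (\ref{local}) now yields $\partial^\nu x_i\prec\omega(T_i)$.

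On the other hand $\omega(T_i)\prec1+|x_i|$, because $\wh p(T_i)\ge\bar p(T_i)/2$ whenever $\omega(T_i)\ge n^{8\eta}$, as in Step 1. Since $|\Psi^{(j)}(x)|\le C_j(1+|x|)^{-j}$ for $j\ge1$, the chain rule gives $\partial^\nu\Psi(x_i)\prec1$. This proves the claim.

The variables $R_n(\theta)$ and $\partial^\nu R_n(\theta)$ have polynomially bounded $L_r$ norms, so our bounds also hold in mean square, up to a factor $n^\eta$. Let $\|\cdot\|_{(k)}$ be the $L_2$ Sobolev norm of order $k$ on $\Theta$. Integration over $\Theta$ gives $\|R_n\|_{(0)}=O_\PP(n^\eta r_n)$ and $\|R_n\|_{(k)}=O_\PP(n^{1+\eta})$ for every $k$. For $j=3+\dim\Theta$ and $k>j$, Sobolev embedding and interpolation give
\[
\|R_n\|_{C^2}\le C\|R_n\|_{(j)}\le C\|R_n\|_{(0)}^{1-j/k}\|R_n\|_{(k)}^{j/k}=O_\PP(n^{\eta+j/k}r_n).
\]
As $k$ is arbitrary, this is the stated bound. Finally, (\ref{mom}) gives $\E|\partial^\nu G_n(\theta)|^2\le C_\nu(N+\|w\|^2+\|W^\top v\|^2)$, and the same embedding bounds $\|G_n\|_{C^2}$. \hfill$\Box$

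\bigskip\noindent{\bf Proof of Theorem \ref{T2}.} By (\ref{W}) and the uniform continuity of $m_0$, we have $\|w-v\|=o_\PP(n^{1/2}\delta)$. Hence (\ref{expansion}) becomes
\begin{equation}\label{short}
L_n(\theta)=C_n'-\tfrac12\{D_nS(\theta)+\|v\|^2Q(\theta)\}+o_\PP(N+n\delta^2),
\end{equation}
uniformly in $\theta$. Also $\|v\|^2=n\delta^2\{\Var\,m_0(X)+o_\PP(1)\}$. Divide by $\kappa N$ if $\lambda<\infty$, and by $\|v\|^2$ otherwise. As $S$ and $Q$ are continuous and $\Theta$ is compact, $\mathrm{dist}(\wh\theta,\Theta_\lambda)\to0$. Together with (\ref{dens}) in Lemma \ref{L3}, this proves (i).

The first assertion of (ii) holds because $S=1$ exactly at normal laws. For the second, add the two inequalities expressing the optimality of $\theta_1$ and $\theta_2$. This gives $Q(\theta_2)\le Q(\theta_1)$, and then $S(\theta_1)\le S(\theta_2)$. Moreover $S(\theta_2)\le(S+\lambda_2Q)(\theta_o)=S(\theta_o)$.

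In (iii), $\dot Q(\theta_o)=0$, so $\theta_o$ is not a critical point of $S+\lambda Q$. Therefore $S\le S+\lambda Q<S(\theta_o)$ on the compact set $\Theta_\lambda$. The continuous function $\|f_\theta-f_\eps\|_\infty$ is thus bounded away from zero on $\Theta_\lambda$, and (i) completes the proof. \hfill$\Box$

\bigskip\noindent{\bf Proof of Theorem \ref{T3}.} The terms of (\ref{expansion}) and (\ref{G}) that contain $v$ or $w$ are now $o_\PP(N^{1/2})$ in $C^2(\Theta)$, and so is $R_n$. It follows that $\wh\theta\to\theta_*$ and $\ddot L_n/N\to-\kappa\ddot S/2$ uniformly, in probability. It also follows that $\dot L_n(\theta_*)=\sum_{i<j}\xi_{ij}+o_\PP(N^{1/2})$, where $\xi_{ij}$ is the gradient at $\theta_*$ of
\[
W_{ij}\rho_ie_j+W_{ji}\rho_je_i-J_\theta(W^\top W)_{ij}e_ie_j .
\]
Each $\xi_{ij}$ is centered given either observation, so these variables are uncorrelated. The second moments of $(e_i,\rho_i,\dot e_i,\dot\rho_i)$ are continuous in $s_i$, by uniform integrability. Hence (\ref{W2}) gives $N^{-1}\Var(\sum_{i<j}\xi_{ij})\to\Gamma/2$.

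Partition $\mathcal X$ into equal cubes of side between $h/2$ and $h$, and group the $\xi_{ij}$ according to the cube containing $X_i$. By (\ref{W}) and (\ref{mom}), the $O(N)$ group sums have bounded third moments. They have a dependency graph of bounded degree. For such variables, the Kolmogorov distance between the standardized sum and $\mathcal N(0,1)$ is $O(NV^{-3/2})$, where $V$ is the variance of the sum (Chen and Shao, 2004, Theorem 2.7). We apply this to every linear combination with positive limiting variance, and Chebyshev's inequality to the others. Thus $N^{-1/2}\dot L_n(\theta_*)\to\mathcal N(0,\Gamma/2)$ in distribution.

Expanding $\dot L_n(\wh\theta)=0$ around $\theta_*$ proves the first assertion. The second follows from (\ref{dens}) and a Taylor expansion of $f_\theta$, because $u=o(N^{-1/2})$ under the present assumptions. \hfill$\Box$

\bigskip\noindent{\bf Proof of Theorem \ref{T4}.} For a local polynomial smoother, the uniform law at the start of this section shows that the local Gram matrices are uniformly positive definite, with probability tending to one. Hence (\ref{W}) holds, and $D_n/N\to\kappa$ with $\kappa$ computed from the equivalent kernel. No other property of $W$ is used in Theorem \ref{T1} or in the lemmas, so they remain valid. Reproduction of polynomials gives $\|w-v\|\le Cn^{1/2}h^\alpha$ on $\mathcal M_n$. Also $\|v\|^2\ge c_0n\delta^2/2$ with probability tending to one.

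\medskip\noindent\emph{The consistency statements.} In the first part of (i), $h^\alpha=o(\delta)$ and $N=o(n\delta^2)$. So (\ref{short}) holds and its $Q$ term dominates. In (ii), $h^\alpha=o(\delta)$ and $N^{1/2}=nh^{2\alpha}=o(n\delta^2)$. By Theorem \ref{T1} and (A6), (\ref{short}) then holds with remainder $o_\PP(n\delta^2)$, for both $h$ and $h/2$. The weights in (\ref{JK}) are bounded in probability, as $D_n^\circ/D_n\to2^d$. They add up to one and cancel $S$ exactly. Therefore
\[
\widetilde L_n(\theta)=C_n''-\tfrac12\|v\|^2Q(\theta)+o_\PP(n\delta^2)
\]
uniformly in $\theta$. In both cases the maximizer tends to $\theta_o$, and (\ref{dens}) applies.

\medskip\noindent\emph{A family of signals.} Fix a smooth $\psi_0\ne0$ supported in $(0,1)^d$, with $|\psi_0|\le1/2$. Let $k=\lfloor c\,\delta^{-1/\alpha}\rfloor$ with $c$ small. For signs $\gamma_l=\pm1$, $l\in\{0,\ldots,k-1\}^d$, put
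\[
\psi_\gamma(x)=\delta\sum_l\gamma_l\psi_0(kx-l),\qquad m_\gamma=\mu+\delta/2+\psi_\gamma .
\]
Then $m_\gamma\in\mathcal M_n$ for large $n$, if $c_0$ is small enough. Let $n_l$ be the number of covariates in the $l$th cell of side $1/k$. We take the signs independent and uniform.

\medskip\noindent\emph{The second part of {\rm(i)}.} We have $n_*=\max_ln_l=O_\PP(nk^{-d}+\log n)$, so $\delta^2n_*=o_\PP(1)$. Let $x=(\psi_\gamma(X_i))_{i\le n}$. Each of $v^\top w$, $\|w\|^2$ and $\|W^\top v\|^2$ has the form $x^\top Ax$, where $A$ has entries $O(N/n)$ and bounded absolute row sums. Write $x^\top Ax=\sum_{l,l'}B_{ll'}\gamma_l\gamma_{l'}$. Then $|B_{ll'}|\le C\delta^2n_ln_{l'}N/n$ and $\sum|B_{ll'}|\le Cn\delta^2$. Averaging over the signs gives
\[
|\E_\gamma x^\top Ax|\le CN\delta^2n_*,\qquad\Var_\gamma(x^\top Ax)\le2\sum B_{ll'}^2\le CN(\delta^2n_*)^2 .
\]
By Fubini's theorem, there is a deterministic sequence of sign vectors along which all three forms are $o_\PP(N)$. Since $\alpha\ge d$, we also have $n\delta^3\to0$, so $r_n\ll N$. Theorem \ref{T1} gives $L_n=C_n-\frac12\kappa NS+o_\PP(N)$ uniformly, and the assertion follows as before.

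\medskip\noindent\emph{Part {\rm(iii)}.} Let $P_0$ be the law of the sample when $Y$ is independent of $X$ and distributed as $Y^{\delta/2}$. For $\vartheta\in\{\theta_o,\theta_1\}$, let $P_{\vartheta,\gamma}$ be its law when $\Lambda_\vartheta(Y)-\psi_\gamma(X)$ is independent of $X$ and has density $p=p_\vartheta(\delta/2,\cdot)$. For $\vartheta=\theta_o$ this is the original model with regression function $m_\gamma$. For $\vartheta=\theta_1$ it is a model of the kind described in (iii). We show that, for both values of $\vartheta$, the average of $P_{\vartheta,\gamma}$ over $\gamma$ is within $o(1)$ of $P_0$ in total variation.

Condition on the covariates and let $F=\{p\ge n^{-4}\}$. By Lemma \ref{L1} and the boundedness of $\int p^{1/2}$, the complement of $F$ has mass $O(n^{-2})$ under every $p(\cdot-a)$ with $|a|\le\delta$. Restrict the average to the event that all $\Lambda_\vartheta(Y_i)$ lie in $F$, and let $\mathcal R$ be its density with respect to $P_0$. Then $\E_0\mathcal R=1-O(n^{-1})$.

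On $F$, the odd and even parts in $a$ of $p(\cdot-a)-p$ are bounded by $C\delta p^{3/4}$ and $C\delta^2p^{3/4}$. For two signs $\gamma_l,\gamma_l'$, it follows that
\[
\int_F\frac{p(z-\gamma_la)\,p(z-\gamma_l'a)}{p(z)}\,dz=1+\gamma_l\gamma_l'b_1(a)+(\gamma_l+\gamma_l')b_2(a)+O(\delta^4+n^{-2}),
\]
where $|b_1|+|b_2|\le C\delta^2$. Multiply over the observations, use $1+x\le e^x$, and apply Hoeffding's lemma to the signs in each cell. This gives
\[
\E_0\mathcal R^2\le\exp\Big\{C\Big(n^{-1}+\delta^4\sum_ln_l^2\Big)\Big\}.
\]
The mean of $\delta^4\sum_ln_l^2$ is at most $C(n\delta^4+n^2\delta^{4+d/\alpha})$, which tends to zero. Hence $\E_0|\mathcal R-1|\to0$ in probability, which proves the claim on total variation.

An estimator that is consistent on $\mathcal M_n$ converges to $f_\eps$ under the first average, hence under the second, and hence under $P_{\theta_1,\gamma}$ for some sequence of sign vectors. \hfill$\Box$

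\begin{lem}\label{L1}
Assume {\rm(A5)}, and let $B>0$ and $\zeta_n\ll1$. For large $n$, all $\theta$, and $|s-s'|+|z-z'|\le\zeta_n$, we have $p_\theta(s',z')\le2\max\{p_\theta(s,z),n^{-B}\}$. If $p_\theta(s,z)\ge n^{-B}$, then also $p_\theta(s',z')\ge p_\theta(s,z)/2$. In particular, under {\rm(A2)}, each derivative of $p_\theta$ is $O(n^\eta\omega(t)/(ng))$ on $\{|s|\le\delta,\ |z-t|\le2g\}$, for every $\eta>0$.
\end{lem}

\noindent{\bf Proof.} By (A5), $p_\theta^\eta$ is Lipschitz for every $\eta\in(0,1)$, uniformly in $\theta$. Choose $\eta$ so small that $\zeta_nn^{B\eta}\to0$. Then $p_\theta(s',z')^\eta=p_\theta(s,z)^\eta+o(n^{-B\eta})$, which gives both inequalities. With $B=1$ we get $p_\theta\le2\omega(t)/(ng)$ on the stated set, and (A5) gives the bound on the derivatives. \hfill$\Box$

\begin{lem}\label{L2}
Assume {\rm(A1)--(A5)}. Let $\xi_i$ be a centered function of $Z_i$, and suppose that $\sum_i\E|\xi_i|^r\le C_r\Omega$ for all integers $r\ge1$, where $\Omega\ge1$. Then, for every fixed integer $k\ge0$,
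\[
\sum_i\xi_iU_i^k\prec u^k\Omega^{1/2}+k\,u^{k+1}\Omega .
\]
\end{lem}

\noindent{\bf Proof.} Let $V_i=U_i-W_{ii}e_i$. We have $W_{ii}=O(u^2)$, and $\sum_i|\xi_i|\prec\Omega$ by Rosenthal's inequality. So replacing $U_i$ by $V_i$ costs $O_\prec(ku^{k+1}\Omega)$.

We now use a variant of decoupling by random selection (see de la Pe\~na and Gin\'e, 1999). For $I\subset\{1,\ldots,n\}$, put
\[
V_i^I=\beta_i+\sum_{j\in I\setminus\{i\}}W_{ij}e_j,\qquad F(I)=\sum_{i\notin I}\xi_i(V_i^I)^k .
\]
Given $(Z_j)_{j\in I}$, the terms of $F(I)$ are independent and centered. Rosenthal's inequality and (\ref{mom}) give, for integers $r\ge2$ and uniformly in $I$,
\[
\|F(I)\|_{L_r}\le C\Omega^{1/2}\big\|\max_i|V_i^I|^k\big\|_{L_r}\le Cn^{1/r}u^k\Omega^{1/2}.
\]
Let $I$ contain each index independently with probability $\pi$, and average over $I$ only. Then $\E_IF(I)=(1-\pi)P(\pi)$, where $P(\pi)=\sum_i\xi_i\E_I(V_i^I)^k$ is a polynomial in $\pi$ of degree at most $k$. By Lagrange interpolation, $P(1)=\sum_i\xi_iV_i^k$ is a fixed linear combination of the values of $P$ at $k+1$ points of $[0,1/2]$. It therefore obeys the same moment bound, and $r$ is arbitrary. \hfill$\Box$

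\begin{lem}\label{L3}
Assume {\rm(A1)--(A5)}, and fix an integer $M$ with $n(u/g)^M\to0$. Put
\[
\Delta(\psi,t)=\sum_i\psi\Big(\frac{T_i-t}g\Big)-n\int\psi\Big(\frac{z-t}g\Big)\bar p(z)\,dz ,
\]
and let $\Delta^*(t)$ be the supremum of $|\Delta(\psi,t)|$ over all $\psi$ supported in $[-1,1]$ with $\|\psi\|_{C^{M+2}}\le1$. Then, simultaneously for all $\theta\in\Theta$, $t\in\R$ and $0\le j\le M+2$,
\begin{equation}\label{local}
\begin{gathered}
\Delta^*(t)\prec\omega(t)\epsilon(t),\qquad ng^{j+1}(\wh p-\bar p)^{(j)}(t)\prec\omega(t)\epsilon(t),\\
\#\{i:|T_i-t|\le g\}\prec\omega(t).
\end{gathered}
\end{equation}
Moreover,
\begin{equation}\label{dens}
\sup_{\theta,t}|\wh f(\theta,t)-f_\theta(t)|=O_\PP(u).
\end{equation}
\end{lem}

\noindent{\bf Proof.} First fix $\theta$, $t$ and a function $\psi$ supported in $[-2,2]$ with $\|\psi\|_{C^M}\le1$. Write $\omega=\omega(t)$ and $\psi_{ik}=\psi^{(k)}((Z_i-t)/g)$. By Taylor's formula and the choice of $M$,
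\[
\sum_i\psi\Big(\frac{T_i-t}g\Big)=\sum_{k<M}\frac{(-g)^{-k}}{k!}\sum_i\psi_{ik}U_i^k+O_\prec(1).
\]
By Lemma \ref{L1}, Lemma \ref{L2} applies to $\psi_{ik}-\E\psi_{ik}$ with $\Omega=\omega$. Since $u\le g$, replacing each $\psi_{ik}$ by its mean costs $O_\prec(\omega^{1/2}+\omega u^2/g)$. Integration by parts gives $(-g)^{-k}\E\psi_{ik}=I_k(s_i)$, where
\[
I_k(s)=\int\psi\Big(\frac{z-t}g\Big)\frac{\partial^k}{\partial z^k}p_\theta(s,z)\,dz .
\]
For $|s|\le\delta$, the function $I_k$ and its derivatives are $O(n^\eta\omega/n)$, by Lemma \ref{L1}. Thus the terms with $k\ge2$ are $O_\prec(u^2\omega)$. For $k=0$, the definition of $\bar s$ gives $\sum_iI_0(s_i)-nI_0(\bar s)\prec\delta^2\omega$. For $k=1$, (\ref{U}) and (\ref{mom}) give
\[
\sum_iI_1(s_i)\beta_i=\sum_i\{I_1(s_i)-I_1(0)\}\beta_i\prec\delta^2\omega,\qquad
\sum_iI_1(s_i)(We)_i\prec\frac{\omega}{n^{1/2}}\le C\omega^{1/2}.
\]
Altogether $\Delta(\psi,t)\prec\omega\epsilon(t)$. As $|\Delta(\psi,t)|\le2n$, this also holds in every $L_r$, up to a factor $n^\eta$.

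To take the supremum over $\psi$, expand a function from the definition of $\Delta^*$ in a Fourier series on $[-2,2]$. Multiply the series by a fixed smooth cutoff, supported in $[-2,2]$ and equal to one on $[-1,1]$. The $l$th coefficient is $O((1+|l|)^{-M-2})$ uniformly in $\psi$, and the $l$th basis function has $C^M$ norm $O((1+|l|)^M)$. Minkowski's inequality gives $\Delta^*(t)\prec\omega\epsilon(t)$.

Next, $\sup_\theta\max_i(|T_i|+\|\dot T_i\|)\prec1$, by the moment bounds and Sobolev embedding. So $\Delta^*$ and $\omega$ are Lipschitz in $(\theta,t)$ with constant $O_\prec(n^2)$. A grid of mesh $n^{-3}$ makes the bound simultaneous on $\Theta\times[-n,n]$. For $|t|>n$ we have $\Delta^*(t)\prec1$ simultaneously, because no $T_i$ is near $t$ and $\bar p$ decays rapidly. This proves the first bound in (\ref{local}).

The second bound follows by taking $\psi$ proportional to $K_2^{(j)}$. Indeed, by Lemma \ref{L1}, the smoothing bias $\int K_2(x)\bar p^{(j)}(t+gx)\,dx-\bar p^{(j)}(t)$ is $O(n^\eta g^{q_2}\omega/(ng))$. The third follows by applying the first to the function $\chi$ of Step 1, at the points $t-g$, $t$ and $t+g$.

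Finally, the whole argument applies to $(K_3,b)$ in place of $(K_2,g)$. For $j=0$ it bounds the uniform distance between the resulting estimator and $\bar p$ by
\[
O_\prec\big((nb)^{-1/2}+u^2/b+b^{q_3}\big),
\]
which is $o_\PP(u)$ by (A2). Since $T_i-\wh\eps_i(\theta)=\E\Lambda_\theta(Y^0)+O(\delta)$ does not depend on $i$, $|\bar s|\le\delta$, and $p_\theta$ is Lipschitz, (\ref{dens}) follows. \hfill$\Box$

\end{document}
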